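# The sample complexity of reconstructing frequency-localized functions via Slepian least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many uniform random samples are needed for stable least squares approximation in the Slepian basis on a hyperbolic cross. The best earlier guarantee, due to Neuman, Lerma Pineda, Bramburger and Brugiapaglia, covers dimensions at most three. It requires a power of the number of basis functions whose exponent is at least ten and grows with the bandwidth. We replace it, in every dimension, by an explicit sample size that is optimal up to constants, simultaneously in the bandwidth $w$, the order $n$ of the cross and the failure probability. The matching lower bound applies to every reconstruction method with the same robustness to noise. Up to logarithms, which we identify, the sample size is $w^{d/2}\sqrt n$ below the Shannon number $2w/\pi$ and $w^{(d-1)/2}n^2$ well above it. The formula also describes the whole transition between these regimes.

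## 1 Introduction

Signals in many applications have nearly limited bandwidth but can be observed only on a bounded region. The *Slepian functions*, or *prolate spheroidal wave functions* [11], are designed for this situation. They are bandlimited, and they form an orthogonal basis on the observation interval. A basic question is how many pointwise samples are needed to fit an expansion in these functions reliably.

For general orthonormal systems, Cohen, Davenport and Leviatan [6] bounded the required number of independent samples by the supremum of the reciprocal Christoffel function, times a logarithm. For polynomials on lower sets and uniform samples, this leads to a quadratic condition [5]. In one variable the quadratic rate is necessary up to logarithms [1, 15]. A log-linear sample size is possible if one may choose the sampling density and use weights [7]. Here the density is prescribed to be uniform. For bandlimited functions whose energy is concentrated on the observation cube, Bass and Gröchenig [3] showed that $O(w^d\log w)$ uniform samples suffice. Slepian functions whose index is well beyond the *Shannon number* $2w/\pi$ are not concentrated in this way.

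The closest work to ours is that of Neuman, Lerma Pineda, Bramburger and Brugiapaglia [9]. They consider tensorized Slepian functions of bandwidth $w\ge1$, indexed by a hyperbolic cross $\Lambda$ of order $n$. Their Theorem 3.1 gives a uniform recovery guarantee, with stability parameter $\delta$ and failure probability $\beta$, when the number of samples satisfies

$$
m\ \ge\ \frac{(2\#\Lambda)^{2\lceil\log_2(24w)\rceil}}{(1-\delta)\log(1-\delta)+\delta}\,\log\frac{\#\Lambda}{\beta}. \tag{1.1}
$$

It assumes $d\le3$, and $n\ge26$ if $d=3$. We know of no later improvement. For $n$ comparable to $w$, condition (1.1) is superpolynomial in $w$.

### 1.1 Main contributions

First, Theorem 3.1 proves the same recovery guarantee, for the same estimator, for all $d$ and $n$ under a much weaker sampling condition. Second, Theorem 3.2 shows that this condition is necessary. For fixed $d$, $\delta$ and $\beta$, the two theorems give the following sample sizes, where $\ell=\log(en)$ and $k=n-2w/\pi$.

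| Order of the cross | Necessary and sufficient sample size, up to constants |
|---|---|
| $2\le n\le 2w/\pi$ | $w^{d/2}\sqrt n\,\ell^{\max(1,d-1)}$ |
| $2w/\pi<n\le w$ | $w^{(d+1)/2}\big(\ell^{\max(1,d-1)}+k/\log(en/k)\big)$ |
| $n>w$, $d=1$ | $n^2$ |
| $n>w$, $d\ge2$ | $w^{(d-2)/2}n^2\big(\sqrt w+\log\ell\big)$ |

Third, we obtain a quadratic bound for arbitrary lower sets, with explicit dependence on $d$. We also transfer the new sampling condition to the neural networks of [9].

The main analytic ingredient is Proposition 4.2, a pointwise bound for sums of squares of Slepian functions that is uniform in the bandwidth. Individual Slepian functions were estimated in [4, 10], and [9] adds up their uniform norms. We estimate whole spectral windows instead, and keep track of where the sum is large. The probabilistic tools are due to Minsker [8], Tropp [12, 13, 14], and Bandeira, Boedihardjo and van Handel [2].

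### 1.2 Paper outline

Section 2 fixes the setting and Section 3 states the results. They are proved in Section 4. Section 5 describes what remains open. The random matrix inequalities that we quote are collected in Appendix A.

## 2 Setup

Let $\mathbf u$ be the uniform probability measure on $[-1,1]^d$. For functions, $\|\cdot\|_p$ is the $L^p_{\mathbf u}$-norm and $\|\cdot\|=\|\cdot\|_2$. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm and $\langle\cdot,\cdot\rangle$ the trace inner product. The constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$. In one-dimensional statements they are universal.

### 2.1 Slepian functions

Fix $w\ge1$. The Slepian functions $\varphi_0,\varphi_1,\dots$ are the eigenfunctions of the integral operator on $[-1,1]$ with kernel $\sin(w(x-y))/(\pi(x-y))$. They are real and entire, and $\varphi_j$ has the parity of $j$. We normalize them to form an orthonormal basis of $L^2_{\mathbf u}([-1,1])$. With $p(x)=1-x^2$, they satisfy

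$$
\mathcal L\varphi_j:=-(p\varphi_j')'+w^2x^2\varphi_j=\chi_j\varphi_j ,
$$

where $\chi_j$ increases with $j$ and $\chi_j>j(j+1)$; see [10, Section 2.1]. For a real Lipschitz function $h$, Bessel's inequality for the quadratic form of $\mathcal L$ reads

$$
\sum_j\chi_j\langle h,\varphi_j\rangle^2\le \mathfrak a(h):=\int\big(p\,(h')^2+w^2x^2h^2\big)\,d\mathbf u. \tag{2.1}
$$

Equality holds when $h$ is a finite combination of the $\varphi_j$.

We also use a result of Osipov [10, Propositions 1 and 4]. If $j\ge\max\{2,2w/\pi\}$, then $\chi_j>w^2$ and

$$
j<\frac2\pi\int_0^1\sqrt{\frac{\chi_j-w^2x^2}{1-x^2}}\,dx<j+3. \tag{2.2}
$$

In $d$ dimensions, we put $\varphi_\nu=\varphi_{\nu_1}\otimes\cdots\otimes\varphi_{\nu_d}$ for $\nu\in\mathbb N_0^d$.

### 2.2 Problem setting

Unless stated otherwise, $\Lambda$ is the hyperbolic cross of order $n$,

$$
\Lambda=\Big\{\nu\in\mathbb N_0^d:\ \prod_{i=1}^d(\nu_i+1)\le n\Big\},\qquad N=\#\Lambda\asymp n\log^{d-1}(en).
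$$

Let $\mathcal S_\Lambda$ be the complex span of $\{\varphi_\nu\}_{\nu\in\Lambda}$. We draw $y_1,\dots,y_m$ independently from $\mathbf u$ and observe $f(y_j)+\eta_j$, where $f$ is continuous. The noise vector $\vec e=m^{-1/2}(\eta_j)_{j=1}^m\in\mathbb C^m$ is arbitrary. The least squares estimator is

$$
f^\natural\in\operatorname*{arg\,min}_{g\in\mathcal S_\Lambda}\ \frac1m\sum_{j=1}^m|g(y_j)-f(y_j)-\eta_j|^2. \tag{2.3}
$$

**Definition 2.1.** For $\delta\in(0,1)$, the sample is *$\delta$-stable* if

$$
\|g\|_Y^2:=\frac1m\sum_{j=1}^m|g(y_j)|^2\ge(1-\delta)\|g\|^2\qquad\text{for all }g\in\mathcal S_\Lambda .
$$

Since the basis is real, it is enough to test real $g$.

## 3 Main results

Set $\ell=\log(en)$ and $k=(n-2w/\pi)_+$, and define

$$
\Theta=\frac{nk}{\log(en/k)},\qquad\text{with }\Theta=0\text{ if }k=0 .
$$

Then $\Theta\le nk\le n^2$, and $\Theta\asymp n^2$ when $n\ge w$. Put

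$$
B_0=w^{d/2}\sqrt n,\qquad B_1=w^{(d-1)/2}\Theta,\qquad B_2=\mathbf 1_{\{d\ge2\}}\,w^{(d-2)/2}\Theta .
$$

The quantity that governs the problem is

$$
\mathcal M=B_0\Big(\ell^{d-1}+\log\frac n\beta\Big)+B_1\log\frac1\beta+B_2\log\ell . \tag{3.1}
$$

Its three terms come from the center of the cube, from its facets, and from its faces of codimension two.

### 3.1 Least squares approximation

**Theorem 3.1 (Recovery guarantee for least squares).** For every $d\in\mathbb N$ there is $C_d>0$ with the following property. Let $w\ge1$, $n\in\mathbb N$, $\delta\in(0,1)$ and $\beta\in(0,1/4]$, and suppose that

$$
m\ge C_d\,\delta^{-2}\mathcal M. \tag{3.2}
$$

Then the sample is $\delta$-stable with probability at least $1-\beta$. On that event, for all $f\in\mathcal C([-1,1]^d)$ and all $\vec e\in\mathbb C^m$, the solution of (2.3) is unique and

$$
\|f-f^\natural\|\le\Big(1+\frac1{\sqrt{1-\delta}}\Big)\inf_{g\in\mathcal S_\Lambda}\|f-g\|_\infty+\frac{\|\vec e\|_2}{\sqrt{1-\delta}}. \tag{3.3}
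$$

The estimate (3.3) is that of [9, Theorem 3.1]. To compare the hypotheses, note that $\mathcal M\lesssim w^{d/2}n^2\log(\ell/\beta)$ always holds. The right-hand side of (1.1) is at least $\delta^{-2}(24w)^2N^{10}\log(N/\beta)$. Failure probabilities above $1/4$ are covered by taking $\beta=1/4$.

### 3.2 Optimality

**Theorem 3.2 (Necessary number of samples).** For all $d\in\mathbb N$ and $\delta\in(0,1)$ there is $c_{d,\delta}>0$ with the following property. Let $w\ge1$, $n\ge2$ and $\beta\in(0,1/4]$. Suppose that, on an event of probability at least $1-\beta$, some map $\mathcal R:\mathbb C^m\to L^2_{\mathbf u}$ satisfies

$$
\big\|f-\mathcal R\big((f(y_j)+\eta_j)_{j=1}^m\big)\big\|\le\frac{\|\vec e\|_2}{\sqrt{1-\delta}}\qquad\text{for all }f\in\mathcal S_\Lambda,\ \vec e\in\mathbb C^m. \tag{3.4}
$$

Then $m\ge c_{d,\delta}\,\mathcal M$.

The map $\mathcal R$ may be nonlinear and may depend on the sample points. Since $\delta$ is arbitrary, any fixed noise amplification factor is covered. As (3.3) implies (3.4), the dependence of (3.2) on $w$, $n$ and $\beta$ cannot be improved.

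### 3.3 Discussion on further recovery guarantees

A set $\Lambda\subset\mathbb N_0^d$ is *lower* if $\nu\in\Lambda$ and $0\le\nu'\le\nu$ coordinatewise imply $\nu'\in\Lambda$. For these sets we have a coarser bound whose dependence on $d$ is explicit.

**Corollary 3.3 (Lower sets).** There is a universal constant $C$ such that the conclusions of Theorem 3.1 hold for every finite nonempty lower set $\Lambda$, provided that

$$
m\ge\delta^{-2}(C\sqrt w)^d(\#\Lambda)^2\log(\#\Lambda/\beta).
$$

The guarantee also tolerates perturbations of the basis.

**Corollary 3.4 (Emulated bases).** Let $\tilde\varphi_\nu$, $\nu\in\Lambda$, be continuous functions with $\|\varphi_\nu-\tilde\varphi_\nu\|_\infty\le\varepsilon\le\sqrt{1-\delta}/(2\sqrt N)$. On the event of Theorem 3.1, the least squares fit $\tilde f$ in their span is unique and satisfies

$$
\|f-\tilde f\|\le\Big(1+\frac3{\sqrt{1-\delta}}\Big)\inf_{g\in\mathcal S_\Lambda}\Big(\|f-g\|_\infty+\varepsilon\sqrt N\|g\|\Big)+\frac{3\|\vec e\|_2}{\sqrt{1-\delta}} .
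$$

One may take for $\tilde\varphi_\nu$ the ReLU networks constructed in [9] for $d\le3$. Their practical existence theorem [9, Theorem 3.2] then holds under (3.2), with the same architectures and with the constant $3$ in place of $2$.

## 4 Proofs

Section 4.1 contains the one-dimensional analysis used in both theorems. Sections 4.2 and 4.3 prove the upper bound, and Sections 4.4 and 4.5 prove the lower bound.

### 4.1 Preliminary results for the main theorems

For $r\in\mathbb N$ and $T>0$, define

$$
K_r=\sum_{j<r}\varphi_j^2,\qquad T_r=(\chi_{r-1}-w^2)_+,\qquad \rho_T(x)=\min\bigg\{T,\sqrt{\frac T{1-|x|}}\bigg\},
$$

and put $\rho_0=0$. Direct integration gives

$$
\|\rho_T\|_\infty\le T,\qquad \|\rho_T\|_3^3\le3T^2. \tag{4.1}
$$

**Proposition 4.1.**

(a) For every $r\in\mathbb N$, we have $r(r+w)\lesssim\chi_{r-1}\le4r\max\{r,w\}$.

(b) We have $T_n\lesssim n+\Theta$. If $k\ge2$, then $\chi_n-w^2\asymp\Theta$.

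**Proposition 4.2.** For every $r\in\mathbb N$,

$$
K_r(x)\lesssim\begin{cases}\sqrt{wr}+r,&|x|\le1/2,\\ r+\rho_{T_r}(x),&1/2\le|x|\le1.\end{cases}
$$

By Proposition 4.1(a), $T_r>0$ forces $r>w/4$, and then $T_r\le16r^2$. Since also $\rho_{r^2}\ge r$, Proposition 4.2 implies

$$
K_r(x)\lesssim\sqrt{wr}\,\mathbf 1_{\{|x|\le1/2\}}+\rho_{r^2}(x). \tag{4.2}
$$

We need the following estimate for spectral windows. Its proof is given at the end of this subsection.

**Lemma 4.3.** If $S\ge w$ and $|x|\le1$, then $\sum_{j:\,|\chi_j-w^2|\le S}\varphi_j(x)^2\lesssim w+\rho_S(x)$.

We will use repeatedly that a sum of squares of orthonormal functions at $x$ is the supremum of $g(x)^2$ over unit vectors $g$ in their real span.

*Proof of Proposition 4.1.* (a) Write $\chi=\chi_{r-1}$. Consider the first $r$ Dirichlet sine functions of $[-a,a]$, extended by zero. Their span contains a unit vector $h$ orthogonal to all $\varphi_j$ with $j<r-1$. By (2.1),

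$$
\chi\le\mathfrak a(h)\le(\pi r/2a)^2+w^2a^2 .
$$

The choice $a^2=\min\{1,r/w\}$ gives the upper bound.

Let $g$ be a real unit vector in the span of $\varphi_0,\dots,\varphi_{r-1}$. Then $\mathfrak a(g)\le\chi$. On $[-1/2,1/2]$ we have $p\ge3/4$ and $g(x)^2\le\int_{-1/2}^{1/2}(g^2+2|gg'|)\,dy$. The Cauchy–Schwarz inequality therefore gives

$$
K_r(x)\le2+5\sqrt\chi\qquad(|x|\le1/2). \tag{4.3}
$$

Suppose $\chi\le w^2/8$, and put $a=\sqrt{2\chi}/w\le1/2$. For $j<r$ we have $\int w^2x^2\varphi_j^2\,d\mathbf u\le\chi$, so at least half the mass of $\varphi_j^2$ lies in $[-a,a]$. Integrating (4.3) gives $r/2\le a(2+5\sqrt\chi)$. Thus $rw\lesssim\sqrt\chi+\chi$, and so $\chi\gtrsim rw$ because $rw\ge1$.

If $\chi>w^2/8$, then $\chi\gtrsim w^2+(r-1)^2\gtrsim rw$ as well. Combining this with $\chi\ge(r-1)^2$ proves the lower bound.

(b) The function

$$
\Phi(T)=\int_0^1\Big(\sqrt{w^2+T/p(x)}-w\Big)\,dx
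$$

is increasing and satisfies $\Phi(\lambda T)\ge\sqrt\lambda\,\Phi(T)$ for $\lambda\ge1$. Hence $\Phi(T)\asymp\Phi(T')$ implies $T\asymp T'$. With $t=1-x$, the integrand is comparable to $\min\{T/(wt),\sqrt{T/t}\}$. Therefore

$$
\Phi(T)\asymp\frac Tw\log\frac{ew^2}T\quad(0<T\le w^2),\qquad \Phi(T)\asymp\sqrt T\quad(T\ge w^2).
$$

Let $k\ge2$ and $j\in\{n-1,n\}$. Then (2.2) applies and gives $\Phi(\chi_j-w^2)\asymp k$.

If $n\ge w$, then $\Phi(n^2)\asymp n\asymp k$ and $n^2\asymp\Theta$. If $n<w$, then $n\asymp w$ and $\Theta\le w^2$. With $z=en/k\ge e$, we have $ew^2/\Theta=(w/n)^2z\log z$, and therefore $\Phi(\Theta)\asymp k$. In both cases $\chi_j-w^2\asymp\Theta$.

Finally, suppose $k<2$ and $T_n>0$, so that $n>w/4$. Apply the previous case to $n'=\lceil2w/\pi\rceil+2\ge n$, for which $2\le n'-2w/\pi<3$. It gives $T_n\le T_{n'}\lesssim n'\lesssim n$. ∎

*Proof of Proposition 4.2.* The first bound follows from (4.3) and Proposition 4.1(a). For the second, by parity we may take $x=1-t\in[1/2,1]$.

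Let $U$ be a sum of functions $\varphi_j^2$, all with $\chi_j\le\chi$. The differential equation gives $(pU')'\ge2(w^2y^2-\chi)U$ at every $y\in[-1,1]$. Since $p(1)=0$,

$$
-p(y)U'(y)\ge2\int_y^1(w^2z^2-\chi)\,U(z)\,dz. \tag{4.4}
$$

If $\chi_{r-1}\le w^2/16$, this shows that $K_r$ is nonincreasing on $[1/4,1]$. As $\int_0^1K_r\,dy=r$, we get $K_r(x)\le4r$.

Otherwise $r>w/64$ by Proposition 4.1(a), so it suffices to prove $K_r(x)\lesssim w+\rho_{T_r}(x)$. Lemma 4.3 with $S=\max\{w,T_r\}$ bounds the terms with $\chi_j>w^2$ in this way. It remains to show that

$$
\sum_{j:\,\chi_j\le w^2}\varphi_j(x)^2\lesssim w. \tag{4.5}
$$

Set $S_0=\max\{w,16w^2t\}$, so that $\rho_{S_0}(x)\le4w$. By Lemma 4.3, the terms with $0\le w^2-\chi_j\le S_0$ contribute $O(w)$.

For $S=2^iS_0<w^2$ with $i\ge0$, let $U$ be the sum of $\varphi_j^2$ over $S<w^2-\chi_j\le2S$. Put $b=S/(4w^2)$, so that $4t\le b\le1/4$. For $z\in[1-b,1]$ we have $w^2z^2-(w^2-S)\ge S/2$. Hence (4.4) shows that $U$ is nonincreasing on this interval. For $y\in[1-b,1-b/2]$ it also gives

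$$
-2b\,U'(y)\ge S\int_y^xU(z)\,dz\ge\frac{Sb}4U(x).
$$

Integrating in $y$ yields $U(1-b)\ge S^2U(x)/(64w^2)$. On the other hand, Lemma 4.3 gives $U(1-b)\lesssim w+\sqrt{2S/b}\lesssim w$. Thus $U(x)\lesssim w^3/S^2\le4^{-i}w$, and summing over $i$ proves (4.5). ∎

*Proof of Lemma 4.3.* By parity, let $x=1-t\ge0$. Let $g$ be a real unit vector in the span of the functions in the window. Then $\|(\mathcal L-w^2)g\|\le S$ and $(pg')'=-w^2pg-(\mathcal L-w^2)g$. For each interval $I\subset[-1,1]$, it follows that

$$
\|(pg')'\|_{L^2(I)}\lesssim w^2\max_Ip+S. \tag{4.6}
$$

Suppose $t\le1/S$, and take $I=[1-1/S,1]$. The right-hand side of (4.6) is $O(S)$ because $S\ge w$. Integrating from $1$ gives $|p(y)g'(y)|\lesssim S\sqrt{1-y}$ on $I$. Hence $|g'(y)|\lesssim S/\sqrt{1-y}$, and the oscillation of $g$ on $I$ is $O(\sqrt S)$. Also $\min_Ig^2\le2S$. Thus $g(x)^2\lesssim S=\rho_S(x)$.

Suppose $t>1/S$. Put $b=\min\{1/w,\sqrt{t/S}\}\le t$ and $I=[x-b/2,x]$. Then $p\asymp t$ on $I$, and the right-hand side of (4.6) is $O(t/b^2)$. Change variables by $dz=t\,dy/p(y)$. This maps $I$, with Jacobian comparable to $1$, onto an interval $I'$ of length comparable to $b$. Moreover $g_{zz}=t^{-2}p\,(pg')'$, so $\|g_{zz}\|_{L^2(I')}\lesssim b^{-2}$. The rescaled Sobolev inequality gives

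$$
g(x)^2\lesssim b^{-1}\|g\|_{L^2(I')}^2+b^3\|g_{zz}\|_{L^2(I')}^2\lesssim b^{-1}\le w+\rho_S(x).\qquad∎
$$

### 4.2 Preliminary results for Theorem 3.1

Write $\psi(x)=(\varphi_\nu(x))_{\nu\in\Lambda}\in\mathbb R^N$ and $K(x)=|\psi(x)|^2$. For measurable $D\subset[-1,1]^d$, set

$$
G_D=\int_D\psi\psi^{\mathsf T}d\mathbf u,\qquad \Delta(D)=\lambda_{\max}\Big(G_D-\frac1m\sum_{j:\,y_j\in D}\psi(y_j)\psi(y_j)^{\mathsf T}\Big).
$$

Then $0\preceq G_D\preceq I$, and $\Delta$ is subadditive over disjoint unions. The sample is $\delta$-stable exactly when $\Delta([-1,1]^d)\le\delta$. We will cut the cube into at most three regions and treat each by one of the next two results.

**Lemma 4.4.** Let $\Lambda$ be any finite index set. Suppose that $\tau\ge1$ satisfies $\int_Dg^2K\,d\mathbf u\le\tau\|g\|^2$ for all real $g\in\mathcal S_\Lambda$, as is the case when $K\le\tau$ on $D$. Put $Q=\tau^{-2}\int_DK^3d\mathbf u$. There is a universal constant $C$ such that

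$$
m\ge C\delta^{-2}\tau\log\frac{1+Q}\beta\quad\Longrightarrow\quad\mathbb P\big(\Delta(D)>\delta/3\big)\le\beta/3 .
$$

**Proposition 4.5.** Let $n\le w$ and $D_0=[-1/2,1/2]^d$. There is $C_d'>0$ such that

$$
m\ge C_d'\delta^{-2}B_0\big(\ell^{d-1}+\log(n/\beta)\big)\quad\Longrightarrow\quad\mathbb P\big(\Delta(D_0)>\delta/3\big)\le\beta/3 .
$$

We use dyadic blocks of indices. For $s\in\mathbb N_0$, let

$$
\Gamma_s=\{j:2^s\le j+1<2^{s+1}\},\qquad \kappa_s=\sum_{j\in\Gamma_s}\varphi_j^2 .
$$

For $s\in\mathbb N_0^d$, let $\Gamma_s=\prod_i\Gamma_{s_i}$, and write $|s|$ for the sum of the absolute values of the coordinates. The hyperbolic cross is covered by the $\Gamma_s$ with $s\in\Sigma:=\{s:2^{|s|}\le n\}$. For fixed $a>b\ge0$, summing geometric series gives

$$
\#\Sigma\lesssim\ell^d,\qquad\sum_{s\in\Sigma}2^{a|s|}\lesssim n^a\ell^{d-1},\qquad\sum_{s\in\Sigma}2^{as_i+b(|s|-s_i)}\lesssim n^a. \tag{4.7}
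$$

*Proof of Lemma 4.4.* Put $\tau_r=2^{-r}\tau$. The set $\{K=0\}$ contributes nothing. Split the rest of $D$ into

$$
E_0=D\cap\{K>\tau/2\},\qquad E_r=D\cap\{\tau_r/2<K\le\tau_r\}\quad(r\ge1).
$$

Fix $r\ge0$ and consider the independent centered matrices

$$
X_j=\frac1m\big(G_{E_r}-\mathbf 1_{E_r}(y_j)\,\psi(y_j)\psi(y_j)^{\mathsf T}\big).
$$

They satisfy $\lambda_{\max}(X_j)\le\|G_{E_r}\|/m\le\tau_r/m$. Also $\sum_j\mathbb EX_j^2\preceq V_r:=m^{-1}\int_{E_r}K\psi\psi^{\mathsf T}d\mathbf u$, where

$$
\|V_r\|\le\frac{\tau_r}m,\qquad\operatorname{tr}V_r=\frac1m\int_{E_r}K^2d\mathbf u\le2\cdot4^rQ\,\frac{\tau_r}m .
$$

Let $t_r=2^{-r/4}\delta/21$, so that $\sum_rt_r<\delta/3$. For large $C$ we have $\tau_r/m\le t_r^2/4$, so Proposition A.1 applies and gives

$$
\mathbb P\big(\Delta(E_r)\ge t_r\big)\le4(1+2\cdot4^rQ)\exp\Big(-\frac{2^{r/2}m\delta^2}{3\cdot21^2\,\tau}\Big).
$$

Since $\log((1+Q)/\beta)\ge1$, these probabilities sum to at most $\beta/3$ when $C$ is large enough. ∎

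*Proof of Proposition 4.5.* Let $Z$ be the integral of $\psi\psi^{\mathsf T}$ against Gaussian white noise on $(D_0,\mathbf u)$. Thus $Z$ is the centered symmetric Gaussian matrix with

$$
\mathbb E\langle Z,M\rangle^2=\int_{D_0}(\psi^{\mathsf T}M\psi)^2d\mathbf u\qquad(M\in\mathbb R^{N\times N}).
$$

Let $Z_{ss'}$ be its block with rows in $\Lambda\cap\Gamma_s$ and columns in $\Lambda\cap\Gamma_{s'}$. Let $\psi_s$ be the corresponding block of $\psi$. The parameters $\sigma$ and $v$ are defined in Appendix A.

**Step 1: single blocks.** For $s\in\Sigma$ we have $2^{s_i}\le w$, so Proposition 4.2 gives $\kappa_{s_i}\lesssim\sqrt{w2^{s_i}}$ on $[-1/2,1/2]$. Hence $|\psi_s|^2\lesssim B_0$ on $D_0$, and $K\lesssim B_0\ell^{d-1}$ there by (4.7). Since $\mathbb EZ_{ss'}Z_{ss'}^{\mathsf T}=\int_{D_0}|\psi_{s'}|^2\psi_s\psi_s^{\mathsf T}d\mathbf u$ and $\mathbb EZ^2=\int_{D_0}K\psi\psi^{\mathsf T}d\mathbf u$, we obtain

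$$
\sigma(Z_{ss'})^2\lesssim B_0,\qquad\sigma(Z)^2\lesssim B_0\ell^{d-1}. \tag{4.8}
$$

In one variable, let $a\le b$ and $M\in\mathbb R^{\Gamma_a\times\Gamma_b}$. Cauchy–Schwarz in $j$ and orthonormality in $j'$ give

$$
\int_{|x|\le1/2}\Big(\sum_{j,j'}M_{jj'}\varphi_j\varphi_{j'}\Big)^2d\mathbf u\le\|M\|_F^2\sup_{|x|\le1/2}\kappa_a(x).
$$

This bounds the norm of a linear map between Hilbert spaces, and such norms multiply under tensor products. Since $2\sum_i\min\{s_i,s_i'\}=|s|+|s'|-|s-s'|$, it follows that

$$
v(Z_{ss'})^2\lesssim\prod_{i=1}^d\sqrt{w2^{\min\{s_i,s_i'\}}}\le B_0\,2^{-|s-s'|/4}. \tag{4.9}
$$

In particular, for a unit vector $\xi$ with blocks $\xi_s$, Young's convolution inequality gives

$$
\big(\mathbb E(\xi^{\mathsf T}Z\xi)^2\big)^{1/2}\lesssim\sqrt{B_0}\sum_{s,s'}2^{-|s-s'|/8}|\xi_s||\xi_{s'}|\lesssim\sqrt{B_0}. \tag{4.10}
$$

**Step 2: the norm of $Z$.** By (A.2), (A.3), (4.8) and (4.9), for every $q\ge0$,

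$$
\mathbb E\max_{|s-s'|=q}\|Z_{ss'}\|\lesssim\sqrt{B_0}\big(\ell^{1/4}+2^{-q/16}\ell^{1/2}\big).
$$

Here we used $\log(2N)\lesssim\ell$ and $\sqrt{\log\#\Sigma}\lesssim\ell^{1/4}$.

Let $q_0=\lceil8(d+2)\log_2\ell\rceil$. Write $Z=Z'+Z''$, where $Z'$ keeps the blocks with $|s-s'|\le q_0$. Each block row or column has at most $(2q+1)^d$ blocks with $|s-s'|=q$. Schur's test therefore gives

$$
\mathbb E\|Z'\|\lesssim\sqrt{B_0}\sum_{q\le q_0}(2q+1)^d\big(\ell^{1/4}+2^{-q/16}\ell^{1/2}\big)\lesssim\sqrt{B_0\ell}.
$$

For the other part, Cauchy–Schwarz and (4.9) give

$$
v(Z'')^2\le\sum_{|s-s'|>q_0}v(Z_{ss'})^2\lesssim\ell^{2d}B_02^{-q_0/4}\le B_0\ell^{-4}.
$$

Also $\sigma(Z'')\le\sigma(Z)+\sigma(Z')\lesssim\sigma(Z)+\mathbb E\|Z'\|$. Applying (A.1) to $Z''$, we conclude that

$$
(\mathbb E\|Z\|)^2\lesssim B_0(\ell^{d-1}+\ell). \tag{4.11}
$$

**Step 3: comparison.** Put $W_j=\mathbf 1_{D_0}(y_j)\psi(y_j)\psi(y_j)^{\mathsf T}+I-G_{D_0}$. These matrices are independent, identically distributed and positive semidefinite, with mean $I$. Moreover

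$$
\lambda_{\min}\Big(\frac1m\sum_jW_j\Big)=1-\Delta(D_0).
$$

Let $\gamma$ be a standard normal variable independent of $Z$, and set $X=\sqrt2\,\big(Z+\gamma(I-G_{D_0})\big)$. Then $\mathbb E\langle X,M\rangle^2\ge\mathbb E\langle W_1,M\rangle^2$ for all $M$. By (4.10), $\sigma_*(X)^2\lesssim B_0$. By (4.11), $\mathbb E\|X\|\le\delta\sqrt m/6$ when $C_d'$ is large. Proposition A.3 now gives

$$
\mathbb P\big(\Delta(D_0)>\delta/3\big)\le2N\exp\Big(-\frac{m\delta^2}{72\,\sigma_*(X)^2}\Big).
$$

Since $N\le n^d$, this is at most $\beta/3$ for large $C_d'$. ∎

### 4.3 Proof of Theorem 3.1 and its corollaries

**The case $n\le w$.** Proposition 4.5 handles $D_0$, so we estimate $K$ outside $D_0$. Call an index $j<n$ *low* if $\chi_j\le w^2$. By Proposition 4.2, the part of $\kappa_s$ coming from low indices is $O(\sqrt{w2^s})$ everywhere and $O(2^s)$ for $|x|\ge1/2$.

If $x\notin D_0$, then $|x_i|>1/2$ for some $i$. By the last bound in (4.7), the multi-indices with only low entries contribute $O(w^{(d-1)/2}n)=O(B_0)$ to $K(x)$.

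If $\nu\in\Lambda$ has an entry $\nu_i$ that is not low, then $\nu_i+1>w/4\ge n/4$. All its other entries are therefore at most $2$. We have $K_n\lesssim\sqrt{wn}+\rho_{T_n}$ by Proposition 4.2, and $K_3\lesssim\sqrt w$ by (4.2). Consequently

$$
K\lesssim B_0+F\quad\text{outside }D_0,\qquad F(x):=\sum_{i=1}^d\rho_{T_n}(x_i)\prod_{i'\ne i}K_3(x_{i'}).
$$

Since $\|K_3\|_1=3$, we have $\|K_3\|_3^3\lesssim w$. Proposition 4.1(b) gives $w^{(d-1)/2}T_n\lesssim B_0+B_1$. Thus (4.1) yields

$$
\|F\|_\infty\lesssim B_0+B_1,\qquad\|F\|_3^3\lesssim(B_0+B_1)^2 .
$$

We apply Lemma 4.4 twice.

- On $\{F\le B_0\}\setminus D_0$, we have $K\le\tau$ for some $\tau\asymp B_0$. Hence $Q\le\int K\,d\mathbf u=N\le n^d$.
- On $\{F>B_0\}\setminus D_0$, we have $K\lesssim F$. We may take $\tau\asymp B_0+B_1$, and then $Q\lesssim1$.

Condition (3.2) covers both applications. Adding the three regions gives $\delta$-stability with probability at least $1-\beta$.

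**The case $n>w$.** Now $\Theta\asymp n^2$. For $s\in\mathbb N_0$ put $\alpha_s=\min\{\kappa_s,\sqrt{w2^s}\}$. By (4.2), $\kappa_s\lesssim\alpha_s+\rho_{4^s}$. Since $\|\kappa_s\|_1=2^s$,

$$
\|\alpha_s\|_\infty\le\sqrt{w2^s},\qquad\|\alpha_s\|_3^3\le w4^s. \tag{4.12}
$$

Expanding the tensor products gives

$$
K\lesssim\sum_{\mathcal I\subset\{1,\dots,d\}}K^{\mathcal I},\qquad K^{\mathcal I}(x)=\sum_{s\in\Sigma}\ \prod_{i\notin\mathcal I}\alpha_{s_i}(x_i)\prod_{i\in\mathcal I}\rho_{4^{s_i}}(x_i).
$$

From (4.1), (4.7), (4.12) and $w<n$, we obtain

$$
\begin{aligned}
\|K^{\emptyset}\|_\infty&\lesssim w^{d/2}n^{1/2}\ell^{d-1}\lesssim B_1,&\qquad\|K^{\emptyset}\|_3&\lesssim w^{d/3}n^{2/3}\ell^{d-1}\lesssim B_1^{2/3},\\
\|K^{\{i\}}\|_\infty&\lesssim w^{(d-1)/2}n^2\lesssim B_1,&\|K^{\{i\}}\|_3&\lesssim w^{(d-1)/3}n^{4/3}\lesssim B_1^{2/3}.
\end{aligned}
$$

Let $F$ now be the sum of the $K^{\mathcal I}$ with $\#\mathcal I\le1$, and let $H$ be the sum of the others. On $\{H\le F\}$ we have $K\lesssim F$, so Lemma 4.4 applies with $\tau\asymp B_1$ and $Q\lesssim1$. This settles $d=1$, where $H=0$.

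Let $d\ge2$. The same estimates give $\|H\|_3\lesssim B_2^{2/3}\ell^d$. We claim that

$$
\int g^2H\,d\mathbf u\lesssim B_2\|g\|^2\qquad\text{for real }g\in\mathcal S_\Lambda. \tag{4.13}
$$

Given this, Lemma 4.4 applies on $\{H>F\}$ with $\tau\asymp B_2$ and $Q\lesssim\ell^{3d}$. As $B_2\le B_1$, condition (3.2) covers both regions.

To prove (4.13), observe that

$$
\sum_{s\ge0}2^{-3s/2}\alpha_s\lesssim\sqrt w,\qquad\sum_{s\ge0}2^{-3s/2}\rho_{4^s}(x)\lesssim(1-|x|)^{-1/4}.
$$

Since $1\le n^{3/2}2^{-3|s|/2}$ for $s\in\Sigma$, it follows that

$$
H(x)\lesssim w^{(d-2)/2}n^{3/2}\prod_{i=1}^d(1-|x_i|)^{-1/4}. \tag{4.14}
$$

In one variable, decompose a finite Slepian expansion as $g=\sum_sg_s$ along the blocks $\Gamma_s$. For $r\ge1$ let $I_r=\{4^{-r-1}<1-|x|\le4^{-r}\}$. By (4.2), $g_s^2\lesssim4^s\|g_s\|^2$ on $I_r$. Hence $\|\mathbf 1_{I_r}g_s\|\lesssim\min\{1,2^{s-r}\}\|g_s\|$, and so

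$$
2^{r/4}\|\mathbf 1_{I_r}g\|\lesssim\sum_s2^{-|r-s|/4}\,2^{s/4}\|g_s\|.
$$

Square, sum over $r$, and use Young's convolution inequality. The weight $(1-|x|)^{-1/4}$ is bounded for $|x|<3/4$, so we get

$$
\int g^2(1-|x|)^{-1/4}d\mathbf u\lesssim\sum_j\sqrt{j+1}\,\langle g,\varphi_j\rangle^2 .
$$

This is an inequality between positive semidefinite matrices, so it passes to tensor powers. Since $\prod_i\sqrt{\nu_i+1}\le\sqrt n$ on $\Lambda$, every real $g\in\mathcal S_\Lambda$ satisfies

$$
\int g^2\prod_{i=1}^d(1-|x_i|)^{-1/4}d\mathbf u\lesssim\sqrt n\,\|g\|^2 .
$$

Together with (4.14), this proves (4.13).

**The error bound.** The last step is standard. Stability makes the sampling map injective on $\mathcal S_\Lambda$, so $f^\natural$ is unique. For $g\in\mathcal S_\Lambda$, the sample vector of $f^\natural-g$ is an orthogonal projection of $(f(y_j)-g(y_j)+\eta_j)_j$. Hence

$$
\sqrt{1-\delta}\,\|f^\natural-g\|\le\|f^\natural-g\|_Y\le\|f-g\|_\infty+\|\vec e\|_2 .
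$$

The triangle inequality gives (3.3). ∎

*Proof of Corollary 3.3.* We use the slicing induction of [5]. By (4.2), $K_r\le ar^2=a\sum_{j<r}(2j+1)$ with $a=C_0\sqrt w$ and $C_0\ge1$ universal. We claim that $K\le a^d(\#\Lambda)^2$, which is clear for $d=1$.

The slices $\{\nu':(j,\nu')\in\Lambda\}$ are lower sets, and their cardinalities $N_j$ are nonincreasing. The induction hypothesis and summation by parts give

$$
K(x)\le a^{d-1}\sum_j\varphi_j(x_1)^2N_j^2\le a^d\sum_j(2j+1)N_j^2\le a^d\Big(\sum_jN_j\Big)^2 .
$$

Now apply Lemma 4.4 to the whole cube, with $\tau=a^d(\#\Lambda)^2$ and $Q\le\#\Lambda$. ∎

*Proof of Corollary 3.4.* This is the perturbation argument of [9]. For $g=\sum b_\nu\varphi_\nu$, put $\tilde g=\sum b_\nu\tilde\varphi_\nu$. Then

$$
\|g-\tilde g\|_\infty\le\varepsilon\sqrt N\|g\|\le\tfrac12\sqrt{1-\delta}\,\|g\|.
$$

On a $\delta$-stable sample, it follows that $\|\tilde g\|_Y\ge\frac12\sqrt{1-\delta}\|g\|\ge\frac13\sqrt{1-\delta}\|\tilde g\|$. Repeat the proof of the error bound in the span of the $\tilde\varphi_\nu$, and use $\|f-\tilde g\|_\infty\le\|f-g\|_\infty+\varepsilon\sqrt N\|g\|$. ∎

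### 4.4 Preliminary results for Theorem 3.2

Let $P$ be the orthogonal projection onto $\mathcal S_\Lambda$, and put $\varepsilon_0=(1-\delta)/21$. The next lemma adapts two familiar obstructions, dimension counting and coupon collecting, to functions that lie only approximately in $\mathcal S_\Lambda$.

**Lemma 4.6.** Suppose the sample is $\delta$-stable with probability at least $1-\beta\ge3/4$. Let $h_1,\dots,h_J$ be real orthonormal functions with $\|h_i-Ph_i\|^2\le\varepsilon_0$.

(a) If all $h_i$ vanish outside a set $D$, then $m\ge J/(6\mathbf u(D))$.

(b) If each $h_i$ vanishes outside $D_i$, where the $D_i$ are disjoint and have common measure $\mu\le1/2$, then $m\ge\log(J/\beta)/(4\mu)$.

*Proof.* Put $g_i=Ph_i$. Then $\|g_i\|^2\ge1-\varepsilon_0$, and $g_i^2$ has integral at most $\varepsilon_0$ over any set where $h_i$ vanishes.

(a) By Markov's inequality, and since $1/3+1/3+1/4<1$, there is a $\delta$-stable sample with at most $3m\mathbf u(D)$ points in $D$ and

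$$
\frac1m\sum_{j:\,y_j\notin D}\sum_{i=1}^Jg_i(y_j)^2\le3\varepsilon_0J.
$$

Suppose $3m\mathbf u(D)\le J/2$. The vectors $b\in\mathbb R^J$ for which $g_b=\sum_ib_ig_i$ vanishes at the sample points in $D$ form a space of dimension at least $J/2$. Summing over an orthonormal basis of this space gives

$$
\sum_b\|g_b\|_Y^2\le3\varepsilon_0J,\qquad\sum_b\|g_b\|^2\ge\frac J2-\sum_i\|h_i-Ph_i\|^2\ge\Big(\frac12-\varepsilon_0\Big)J.
$$

Stability would then give $(1-\delta)(1/2-\varepsilon_0)\le3\varepsilon_0$, which is false.

(b) The set $D_i$ contains no sample point with probability $q=(1-\mu)^m\ge e^{-2\mu m}$. Conditionally on this event, $\mathbb E\|g_i\|_Y^2\le2\varepsilon_0$. By Markov's inequality, $g_i$ then violates stability with conditional probability at least $9/10$.

Let $X$ count the indices $i$ for which $D_i$ contains no sample point and $g_i$ violates stability. Then $\mathbb EX\ge0.9Jq$. Since $(1-2\mu)^m\le q^2$, also $\mathbb EX^2\le Jq+J^2q^2$. Therefore

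$$
\beta\ge\mathbb P(X>0)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge0.81\,\frac{Jq}{1+Jq}.
$$

As $\beta\le1/4$, this forces $Jq\le2\beta$. Hence $2\mu m\ge\log(J/(2\beta))\ge\frac12\log(J/\beta)$. ∎

We next construct functions to which the lemma applies. For a real Lipschitz function $h$ of one variable with $\|h\|=1$, let $\mathfrak m(h)=\sum_j(j+1)\langle h,\varphi_j\rangle^2$. By (2.1), Proposition 4.1(a) and Cauchy–Schwarz,

$$
\mathfrak m(h)\lesssim\min\big\{\mathfrak a(h)/w,\ \sqrt{\mathfrak a(h)}\big\}.
$$

For a tensor product $h=h^{(1)}\otimes\cdots\otimes h^{(d)}$ of such functions, the definition of $\Lambda$ gives

$$
\|h-Ph\|^2\le\frac1n\prod_{i=1}^d\mathfrak m(h^{(i)}). \tag{4.15}
$$

Let $h_{I,q}$ be the normalized $q$th Dirichlet sine function of an interval $I$, extended by zero. Put $I_*=(-w^{-1/2},w^{-1/2})$ and $I(b)=(1-2b,1-b)$. For $I\subset I_*$ we have $\mathfrak a(h_{I,q})\le\pi^2q^2/|I|^2+w$. Also $\mathfrak a(h_{I(b),1})\le4\pi^2/b+w^2$. Consequently

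$$
\mathfrak m(h_{I,q})\lesssim\frac{q^2}{w|I|^2}\quad(I\subset I_*),\qquad\mathfrak m(h_{I(b),1})\lesssim b^{-1/2}\quad\Big(b\le\frac1{2w^2}\Big). \tag{4.16}
$$

### 4.5 Proof of Theorem 3.2

Taking $f=0$ and $\vec e=0$ in (3.4) gives $\mathcal R(0)=0$. Taking $f\in\mathcal S_\Lambda$ and $\eta_j=-f(y_j)$ then shows that the sample is $\delta$-stable. So Lemma 4.6 is available.

Fix $A\ge4$, depending only on $d$ and $\delta$. Every test function $h$ below satisfies $\|h-Ph\|^2\lesssim1/A$, and we choose $A$ so large that this is at most $\varepsilon_0$. The letter $c$ denotes positive constants depending only on $d$ and $\delta$. It suffices to bound $m$ from below by $c$ times each term of (3.1).

Let $\phi$ be the normalized restriction of $\varphi_0$ to $\{x\in[-1,1]:|x|\le A/\sqrt w\}$. Since $\int w^2x^2\varphi_0^2\,d\mathbf u\le\chi_0\le4w$, we have $\langle\phi,\varphi_0\rangle^2\ge1-4/A^2$.

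**Step 1: the first term, for $n\le A^4$.** We must show that $m\ge cw^{d/2}\log(1/\beta)$. If $w\ge4A^2$, apply Lemma 4.6(b) with $J=1$ to $\phi^{\otimes d}$. Its support has measure $(A/\sqrt w)^d\le1/2$.

If $w<4A^2$, consider $g=\varphi_1\otimes\varphi_0^{\otimes(d-1)}$. It lies in $\mathcal S_\Lambda$ because $n\ge2$. Since $\varphi_1(0)=0$ and $\mathfrak a(\varphi_1)\lesssim w$, we have $\varphi_1(x)^2\lesssim w|x|$ for $|x|\le1/2$. Also $\varphi_0^2\lesssim\sqrt w$ by (4.2). Hence $g^2<1-\delta$ on a slab $\{|x_1|\le b\}$, where $b\in(0,1/2]$ depends only on $d$ and $\delta$. Stability fails if all points fall in this slab. Thus $b^m\le\beta$, which gives the claim.

**Step 2: the first term, for $n>A^4$.** Put $J=\lfloor\sqrt n/A\rfloor\ge4$. Then $J\ge\sqrt n/(2A)$ and $\log J\gtrsim\ell$.

Divide $I_*$ into $J$ equal intervals $I$, and consider the functions $h=h_{I,1}\otimes h_{I_*,1}^{\otimes(d-1)}$. By (4.15) and (4.16), $\|h-Ph\|^2\lesssim J^2/n\le A^{-2}$. They live on disjoint boxes of measure $w^{-d/2}/J$. Lemma 4.6(b) gives $m\ge cB_0\log(n/\beta)$.

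The functions $h_{I_*,q_1}\otimes\cdots\otimes h_{I_*,q_d}$ with $q_1\cdots q_d\le J$ are orthonormal and satisfy the same approximation bound. Their number is comparable to $J\log^{d-1}(eJ)$. They all live on $I_*^d$, which has measure $w^{-d/2}$. Lemma 4.6(a) gives $m\ge cB_0\ell^{d-1}$.

**Step 3: the second term.** If $\Theta\le A^2\sqrt{wn}$, then $B_1\le A^2B_0$, and the previous steps suffice.

Otherwise $n>2w/\pi$ and $\Theta>A^2w/2\ge8w$. This forces $k\ge2$, since $k<2$ would give $\Theta\le2n<6w$. Put $b=A/\Theta\le1/2$. Rescale a fixed smooth, compactly supported bump function to $I(b)$, and normalize it to obtain $h$. Then

$$
\|(\mathcal L-w^2)h\|=\|(ph')'+w^2ph\|\lesssim\frac1b+w^2b\lesssim\frac\Theta A .
$$

By Proposition 4.1(b), $\chi_j-w^2\gtrsim\Theta$ for $j\ge n$. Therefore $\sum_{j\ge n}\langle h,\varphi_j\rangle^2\lesssim A^{-2}$.

The cross contains $(j,0,\dots,0)$ for all $j<n$. So $h\otimes\phi^{\otimes(d-1)}$ has squared distance $O(A^{-2})$ from $\mathcal S_\Lambda$. Its support has measure at most $\min\{1/2,A^d/B_1\}$. Lemma 4.6(b) with $J=1$ gives $m\ge cB_1\log(1/\beta)$.

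**Step 4: the third term.** Let $d\ge2$. If $n\le(Aw)^6$, then $c\log\ell\le\sqrt w$. Thus $cB_2\log\ell\le B_1$, and Step 3 suffices.

Otherwise put $L=\lfloor2\log_2(n/A)\rfloor$, so that $2^{L/4}\ge2w^2$. For each integer $i\in[L/4,3L/4]$, consider

$$
h_i=h_{I(2^{-i}),1}\otimes h_{I(2^{i-L}),1}\otimes h_{I_*,1}^{\otimes(d-2)} .
$$

By (4.15) and (4.16), $\|h_i-Ph_i\|^2\lesssim2^{L/2}/n\le1/A$. There are $J\ge L/2-1\ge\ell/4$ such functions. They live on disjoint boxes of measure $2^{-L-2}w^{-(d-2)/2}\le A^2/B_2$. Since $J/\beta\ge\ell$, Lemma 4.6(b) gives $m\ge cB_2\log\ell$. This completes the proof. ∎

## 5 Conclusion

For Slepian least squares on a hyperbolic cross of order $n\ge2$, the quantity (3.1) is the required number of uniform samples, up to factors depending only on $d$ and $\delta$. We have not determined those factors. In particular, the lower bound does not capture the factor $\delta^{-2}$ as $\delta\to0$. Only the coarser Corollary 3.3 is explicit in the dimension.

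Our results concern the cost of sampling. Convergence rates for particular classes of frequency-localized functions also require estimates of the best approximation error in (3.3). It would also be interesting to find the analogue of (3.1) for anisotropic index sets, or for bandwidths that vary between coordinates.

## Appendix A. Basic random matrix inequalities

The first result is the matrix Bernstein inequality with intrinsic dimension, which goes back to Minsker [8].

**Proposition A.1** ([12, Theorem 7.7.1]). Let $X_j$ be independent centered symmetric random matrices with $\lambda_{\max}(X_j)\le R$. Suppose that $\sum_j\mathbb EX_j^2\preceq V$ and $\|V\|\le a$, where $a>0$. For $t\ge\sqrt a+R/3$,

$$
\mathbb P\Big(\lambda_{\max}\Big(\sum_jX_j\Big)\ge t\Big)\le4\Big(1+\frac{\operatorname{tr}V}a\Big)\exp\Big(-\frac{t^2/2}{a+Rt/3}\Big).
$$

The cited theorem has $a=\|V\|$ and the prefactor $4\operatorname{tr}V/a$. The form above follows by raising the largest eigenvalue of $V$ to $a$.

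For a real matrix $X$ with centered, jointly Gaussian entries, define

$$
\sigma(X)^2=\max\big\{\|\mathbb EXX^{\mathsf T}\|,\|\mathbb EX^{\mathsf T}X\|\big\},\qquad v(X)^2=\sup_{\|M\|_F\le1}\mathbb E\langle X,M\rangle^2 .
$$

Both $\sigma$ and $v$ satisfy the triangle inequality. For symmetric $X$, put $\sigma_*(X)^2=\sup_{|\xi|=1}\mathbb E(\xi^{\mathsf T}X\xi)^2$.

**Proposition A.2** ([2, 13]). If $X$ has at most $N$ rows and at most $N$ columns, then, with universal constants,

$$
\sigma(X)\lesssim\mathbb E\|X\|\lesssim\sigma(X)+v(X)\log^{3/2}(2N), \tag{A.1}
$$

$$
\mathbb E\|X\|\lesssim\sigma(X)\log^{1/4}(2N)+\sqrt{\sigma(X)v(X)}\,\log^{1/2}(2N). \tag{A.2}
$$

Here (A.1) is [2, (1.2) and (1.11)]. Inequality (A.2) is [13, Corollary 3.6] combined with the bound [2, (1.12)] on the matrix alignment parameter. Rectangular matrices reduce to symmetric ones by dilation [2, Remark 2.6].

The norm $\|X\|$ is a $v(X)$-Lipschitz function of a standard Gaussian vector. For centered Gaussian matrices $X_1,\dots,X_J$, not necessarily independent, Gaussian concentration therefore gives

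$$
\mathbb E\max_i\|X_i\|\le\max_i\mathbb E\|X_i\|+\sqrt{2\log J}\,\max_iv(X_i). \tag{A.3}
$$

The last result is Tropp's Gaussian comparison theorem, specialized to matrices with mean $I$.

**Proposition A.3** ([14, Theorem 2.3]). Let $W_1,\dots,W_m$ be independent, identically distributed, bounded, positive semidefinite $N\times N$ matrices with mean $I$. Let $X$ be a centered symmetric Gaussian matrix with $\mathbb E\langle X,M\rangle^2\ge\mathbb E\langle W_1,M\rangle^2$ for all symmetric $M$. For $t\ge0$,

$$
\mathbb P\bigg(\lambda_{\min}\Big(\frac1m\sum_jW_j\Big)\le1-\frac{\mathbb E\|X\|}{\sqrt m}-t\bigg)\le2N\exp\Big(-\frac{mt^2}{2\sigma_*(X)^2}\Big).
$$
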